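\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ph}{\mathbf{P}_h}
\newcommand{\Ps}{\mathbf{P}_\sigma}
\newcommand{\Pt}[1]{\mathbf{P}^{#1}_n}
\newcommand{\Qn}{\mathbf{Q}_n}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hn}{\mathbf{H}_n}
\newcommand{\Kn}{\mathbf{K}_n}
\newcommand{\e}{\varepsilon}
\newcommand{\tl}{\tilde\lambda}
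\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{REM universality for linear random energy by changing one spin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Concetti and Franchini proved that the energies $H_n(h,\sigma)=\sum_{i=1}^n h_i(\sigma_i-m)$ of an exponentially large random sample of spin configurations converge, after centering, to a Poisson point process with exponential intensity. Their proof rests on a sharp large deviation theorem. We give a short proof that uses no sharp asymptotics, no central or local limit theorem, and no Fourier analysis. We center at a quantile, so that only ratios of tail probabilities matter, and we compute these ratios by changing one spin. The proof applies to spins with finitely many values and to i.i.d.\ integrable fields with no atom at zero, provided that the possible single-spin energy changes do not all lie in one lattice $d\Z$. These hypotheses are weaker than the original ones. We also recover the Poisson--Dirichlet limit of the Gibbs weights at low temperature.
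\end{abstract}
\maketitle

\section{Introduction}

Fix a finite set $\Omega\subset\R$ with at least two elements and a probability vector $(p(s))_{s\in\Omega}$ with positive entries and mean $m$. The spins $\sigma=(\sigma_i)_{i\in\N}$ are i.i.d.\ with distribution $p$, and their joint law is $\Ps$. The fields $h=(h_i)_{i\in\N}$ are i.i.d.\ real random variables, independent of the spins, with joint law $\Ph$ and expectation $\E$. The object of this paper is the Hamiltonian
\begin{equation}
H_n(h,\sigma):=\sum_{i=1}^n h_i(\sigma_i-m).
\end{equation}
The main example is the \emph{Ising case}, where $\Omega=\{-1,1\}$ and $p(\pm1)=(1\pm m)/2$ with $m\in(-1,1)$.

In Derrida's Random Energy Model (REM) \cite{Der81} the energy levels are independent, and the extreme ones are asymptotically a Poisson point process (PPP). \emph{REM universality} is the prediction that Poisson statistics also appear in models with correlated levels \cite{BM04}. For exponentially narrow energy windows, it was proved by Borgs, Chayes, Mertens and Nair \cite{BCMN09} and by Bovier and Kurkova \cite{BK06}. Ben Arous, Gayrard and Kuptsov \cite{BGK08} considered instead a random sample of configurations, of size $e^{o(\sqrt n)}$ in the linear model. Arguin and Kistler \cite{AK14} treated a linear Hamiltonian with an independent REM term added.

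Concetti and Franchini \cite{CF26a} proved REM universality for $H_n$ with samples of exponential size. Their April 2026 preprint treats the Ising case. A revised version allows any finite $\Omega$ and simplifies the centering, and the letter \cite{CF26b} gives a condensed account. All three arguments use the conditional strong large deviation theorem of Bovier and Mayer \cite{BM15}, which evaluates the tail of $H_n$ up to a factor $1+o(1)$. That theorem is proved by estimating characteristic functions and applying the local limit theory of Chaganty and Sethuraman \cite{CS93}.

We show that this precise evaluation of the tail can be avoided. Apart from elementary analysis, our proof of the Poisson limit uses the strong law of large numbers, the inequalities of Markov and Hoeffding, and the Laplace functional criterion for convergence of point processes.

Write $\supp h_1$ for the support of the law of $h_1$. The energy changes that a single spin can produce form the set
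\begin{equation}
\Delta:=\{b(s-s'):\ b\in\supp h_1,\ s,s'\in\Omega,\ s\neq s'\}.
\end{equation}
The following hypothesis is in force throughout.

\begin{assu}\label{assu}
We have $\E|h_1|<\infty$ and $\Ph(h_1=0)=0$, and there is no $d>0$ such that $\Delta\subseteq d\Z$.
\end{assu}

This follows from \cite[Assumption 1.1]{CF26a}, which asks for a finite third moment, a bound $\Ph(|h_1|<t)=O(t)$ as $t\downarrow0$, and a density bounded below on some interval. Indeed, the last condition puts an interval inside $\Delta$.

For $\lambda>0$, let $\D_\lambda(dx):=e^{-\lambda x}dx$ on $\R$. Set
\begin{equation}
g(t):=\log\sum_{s\in\Omega}p(s)e^{t(s-m)},\qquad
G(\lambda):=\E[g(\lambda h_1)],\qquad
G^*(a):=\sup_{\lambda\in\R}\bigl(\lambda a-G(\lambda)\bigr).
\end{equation}
Let $s^*(b):=\max\Omega$ for $b>0$ and $s^*(b):=\min\Omega$ for $b<0$, and put
\begin{equation}
\varsigma:=\E\bigl[h_1(s^*(h_1)-m)\bigr],\qquad \gamma:=-\E\bigl[\log p(s^*(h_1))\bigr].
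\end{equation}
In the Ising case, $\varsigma=\E|h_1|-m\E h_1$ and $\gamma=\log2-\E\log(1+m\sign h_1)$.

The three statements below are Theorems 1.2 and 1.3 and Corollary 1.4 of \cite{CF26a}, with Assumption \ref{assu} in place of the original hypothesis. The first describes the law of a single energy level for fixed $h$.

\begin{thm}\label{thm:kernel}
Let Assumption \ref{assu} hold and let $c\in(0,\gamma)$. Exactly one pair $(\tilde a,\tl)\in(0,\varsigma)\times(0,\infty)$ solves
\begin{equation}\label{eq:pair}
G^*(\tilde a)=c,\qquad G'(\tl)=\tilde a.
\end{equation}
If $C_n(h)$ are measurable real functions with $C_n/n\to c$ $\Ph$-almost surely, then there are measurable real functions $A_n(h)$ such that, for $\Ph$-almost every $h$, the measures
\begin{equation}
\Kn(h,\mathfrak U):=e^{C_n(h)}\,\Ps\bigl(H_n(h,\sigma)-A_n(h)\in\mathfrak U\bigr),\qquad \mathfrak U\in\mathcal B(\R),
\end{equation}
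converge vaguely to $\D_{\tl}$.
\end{thm}

We now describe the random sample. Let $p_*:=\max_{s}p(s)<1$, fix $\rho\in(0,1)$, and define
\begin{equation}
c_\rho:=\rho\log\frac1{p_*},\qquad \Qn(\tau):=e^{nc_\rho}\prod_{i=1}^np(\tau_i),\quad\tau\in\Omega^n.
\end{equation}
In the Ising case, $c_\rho=\rho(\log2-\log(1+|m|))$. Take independent uniform variables $(U_\tau)_{\tau\in\Omega^n}$ on $[0,1]$, independent of $h$, and keep the configurations in
\begin{equation}
\mathcal G_n:=\{\tau\in\Omega^n:\ U_\tau<\Qn(\tau)\}.
\end{equation}
The expected size of this set is $e^{nc_\rho}$. The main theorem concerns its energy levels.

\begin{thm}[REM universality]\label{thm:main}
Let Assumption \ref{assu} hold and let $\rho\in(0,1)$. Then $c_\rho\in(0,\gamma)$. Let $\tl>0$ be given by \eqref{eq:pair} with $c=c_\rho$. There are measurable real functions $A_n(h)$ such that
\begin{equation}
\Hn:=\sum_{\tau\in\mathcal G_n}\delta_{H_n(h,\tau)-A_n(h)}
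\end{equation}
converges in distribution, in the vague topology, to a PPP with intensity $\D_{\tl}$. The convergence holds conditionally on $\Ph$-almost every $h$, and also under the joint law of $h$ and $U$.
\end{thm}

\begin{remark}
The condition on $\Delta$ is necessary in both theorems. If $\Delta\subseteq d\Z$, then almost surely all energy levels lie in one translate of $d\Z$. Whatever the centering, neither $\Kn(h,\cdot)$ nor $\Hn$ can then charge both $(0,d/2)$ and $(d/2,d)$.
\end{remark}

For $\beta>0$, the Gibbs weight of $\tau\in\mathcal G_n$ is $e^{\beta H_n(h,\tau)}/\sum_{\tau'\in\mathcal G_n}e^{\beta H_n(h,\tau')}$. Let $w^{(n)}$ list these weights in nonincreasing order, followed by zeros.

\begin{cor}[Poisson--Dirichlet limit]\label{cor:PD}
In the setting of Theorem \ref{thm:main}, let $\beta>\tl$. Then $w^{(n)}$ converges in distribution in $\ell^1$ to the Poisson--Dirichlet law $\mathrm{PD}(\tl/\beta,0)$.
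\end{cor}

\subsection{Sketch of the proof}
Given $h$, configurations are kept independently and with small probabilities. Theorem \ref{thm:main} therefore follows from Theorem \ref{thm:kernel} by a standard computation, which we carry out as in \cite{CF26a}.

Our contribution is the proof of Theorem \ref{thm:kernel}. Let $T_n(a):=\Ps(H_n\ge a)$. As is customary in extreme value theory, we take $A_n$ to be a quantile, namely the point at which $T_n$ crosses the level $e^{-C_n}/\tl$. It is then enough to show that $A_n/n\to\tilde a$ and that
\begin{equation}\label{eq:sketch}
T_n(a_n-y)/T_n(a_n)\to e^{\tl y}\qquad\text{whenever }a_n/n\to\tilde a.
\end{equation}
To see where \eqref{eq:sketch} comes from, consider Ising spins with $m=0$. Flipping the $i$-th spin gives the identity
\[
\Ps(H_n\ge a_n-2h_i,\ \sigma_i=-1)=\Ps(H_n\ge a_n,\ \sigma_i=1).
\]
Conditionally on either tail event, a typical spin has approximately the tilted law, under which the odds of $1$ against $-1$ are $e^{2\tl h_i}$. This suggests \eqref{eq:sketch} for $y=2h_i$. To prove it, we sum over all sites whose field is near a given value. The spin frequencies on these sites concentrate exponentially well, so we need to know $T_n$ only up to a factor $e^{o(n)}$. Adding up single-spin shifts then gives a dense set of values of $y$, and monotonicity gives the rest.

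The ingredients are classical. Comparing nearby probabilities by altering one summand, after discarding exponentially unlikely frequencies, is an idea from the ratio limit theorems for random walks. These go back to Chung and Erd\H{o}s \cite{CE51}; see Stone \cite{Sto66} for more general walks. Lemma \ref{lem:cramer} is a case of the G\"artner--Ellis theorem, and Lemma \ref{lem:gibbs} is a form of the Gibbs conditioning principle \cite{Csi84,DZ10}. We include proofs of both. Related non-asymptotic bounds on the local decay of tails appear in \cite{DL08,KK19}.

The method gives less information about the centering than \cite{CF26a}, where $A_n$ is expressed through the finite-$n$ rate function. We locate our quantile only as $n\tilde a+o(n)$. No formula for $A_n$ enters the three statements above.

\subsection{Organization of the paper}
In Section \ref{sec:main} we deduce Theorem \ref{thm:main} from Theorem \ref{thm:kernel}. Section \ref{sec:ratio} proves \eqref{eq:sketch}, and Section \ref{sec:kernel} derives Theorem \ref{thm:kernel} from it. The Gibbs weights are treated in Section \ref{sec:PD}, which is not needed for the two theorems.

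\subsection{Main notation}
Once $h$ is fixed we drop it from the notation. Error terms $o(\cdot)$ refer to $n\to\infty$ and may depend on $h$ and on the other fixed data. We write
\[
T_n(a):=\Ps(H_n\ge a),\qquad M_n(\lambda):=\sum_{i=1}^ng(\lambda h_i),\qquad p_t(s):=p(s)e^{t(s-m)-g(t)}.
\]
The tilted measure $\Pt\lambda$ has density $e^{\lambda H_n-M_n(\lambda)}$ with respect to $\Ps$. It is a probability measure under which $\sigma_1,\dots,\sigma_n$ are independent and $\sigma_i$ has law $p_{\lambda h_i}$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Here we take Theorem \ref{thm:kernel} for granted. We use the following criterion \cite[Chapter 4]{Kal17}. Point processes $\xi_n$ on $\R$ converge in distribution to a PPP with locally finite intensity $\D$ if, for every continuous $f\ge0$ with compact support, the expectation of $\exp(-\int f\,d\xi_n)$ tends to $\exp(-\int(1-e^{-f})\,d\D)$.

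\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $0<c_\rho<\log(1/p_*)\le\gamma$. Take $A_n$ from Theorem \ref{thm:kernel} with $C_n=nc_\rho$, and fix $h$ for which $\Kn\to\D_{\tl}$ vaguely. For $f$ as above and $\tau\in\Omega^n$, put
\[
u_\tau:=\Qn(\tau)\bigl(1-e^{-f(H_n(\tau)-A_n)}\bigr).
\]
Then
\[
0\le u_\tau\le\Qn(\tau)\le p_*^{(1-\rho)n}\to0,\qquad
\sum_\tau u_\tau=\int(1-e^{-f})\,d\Kn\to\int(1-e^{-f})\,d\D_{\tl}.
\]
Let $\E_U$ denote expectation over the variables $U_\tau$. Their independence and $\log(1-u)=-u+O(u^2)$ give
\[
\E_U\Bigl[e^{-\int f\,d\Hn}\Bigr]=\prod_\tau(1-u_\tau)\longrightarrow\exp\Bigl(-\int(1-e^{-f})\,d\D_{\tl}\Bigr).
\]
This proves the conditional convergence. The left side lies in $[0,1]$, so dominated convergence gives the same limit after averaging over $h$.
\end{proof}

\section{A ratio limit theorem for the tail}\label{sec:ratio}

Call $h$ \emph{typical} if it has the following two properties.
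\begin{enumerate}
\item[(T1)] For every $\lambda\ge0$, $M_n(\lambda)/n\to G(\lambda)$.
\item[(T2)] For every open interval $V$ that meets $\supp h_1$, $\liminf_n\frac1n\#\{i\le n:h_i\in V\}>0$.
\end{enumerate}

\begin{proposition}\label{prop:ratio}
Let Assumption \ref{assu} hold, let $h$ be typical and let $\lambda>0$. For every real sequence $(a_n)$ with $a_n/n\to G'(\lambda)$ and every $y\in\R$,
\begin{equation}
\lim_{n\to\infty}\frac{T_n(a_n-y)}{T_n(a_n)}=e^{\lambda y}.
\end{equation}
\end{proposition}

We first record the elementary properties of $G$ and check that almost every $h$ is typical. We then prove two estimates on the exponential scale, and finally the proposition.

\subsection{Analytical properties of $G$ and $G^*$}

\begin{lem}\label{lem:G}
The function $G$ is convex and continuously differentiable, and
\[
I(\lambda):=\lambda G'(\lambda)-G(\lambda)=G^*(G'(\lambda)).
\]
The maps $G':(0,\infty)\to(0,\varsigma)$ and $I:(0,\infty)\to(0,\gamma)$ are continuous increasing bijections. Moreover, $\Ph$-almost every $h$ is typical.
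\end{lem}

\begin{proof}
The derivatives $g'(t)$ and $g''(t)$ are the mean and variance of $s-m$ under $p_t$. Thus $g'$ is bounded, $g''>0$, and $g(0)=g'(0)=0$. Since $\E|h_1|<\infty$, the function $G$ is finite, convex and $C^1$, with $G'(\lambda)=\E[h_1g'(\lambda h_1)]$. Convexity gives $G^*(G'(\lambda))=I(\lambda)$. Also $I(\lambda)=\E[\phi(\lambda h_1)]$, where
\[
\phi(t):=tg'(t)-g(t)=\sum_{s\in\Omega}p_t(s)\log\frac{p_t(s)}{p(s)},\qquad\phi'(t)=tg''(t).
\]
For $b\ne0$, both $bg'(\lambda b)$ and $\phi(\lambda b)$ vanish at $\lambda=0$ and increase strictly in $\lambda\ge0$. As $\lambda\to\infty$, the law $p_{\lambda b}$ concentrates on $s^*(b)$, so they tend to $b(s^*(b)-m)$ and $-\log p(s^*(b))$ respectively. Since $h_1\neq0$ almost surely, monotone convergence gives the two bijections.

By the strong law of large numbers, almost surely (T1) holds for all rational $\lambda\geq0$ and (T2) holds for all intervals with rational endpoints. The latter implies (T2). The former implies (T1), because $M_n$ is nondecreasing on $[0,\infty)$ and $G$ is continuous.
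\end{proof}

\subsection{Estimates on the exponential scale}
For the rest of this section, fix a typical $h$ and $\lambda>0$. Call a real sequence $(a_n)$ \emph{admissible} if $a_n/n\to G'(\lambda)$. By the definition of $\Pt\lambda$, every event $B$ and every $a\in\R$ satisfy
\begin{equation}\label{eq:chernoff}
\Ps\bigl(B\cap\{H_n\ge a\}\bigr)\le e^{M_n(\lambda)-\lambda a}\,\Pt\lambda(B).
\end{equation}
Along an admissible sequence $a=a_n$, the exponential factor equals $e^{-nI(\lambda)+o(n)}$ by (T1).

\begin{lem}\label{lem:cramer}
If $(a_n)$ is admissible, then $T_n(a_n)=e^{-nI(\lambda)+o(n)}$. In particular, $T_n(a_n)>0$ for large $n$.
\end{lem}

\begin{proof}
The upper bound is \eqref{eq:chernoff} with $B$ the whole space. For the lower bound, take $\mu>\lambda$ and $0<\e<G'(\mu)-G'(\lambda)$, and let $B_n:=\{|H_n-nG'(\mu)|\le n\e\}$. For $0<t<\mu$, Markov's inequality and (T1) give
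\[
\Pt\mu\bigl(\pm(H_n-nG'(\mu))>n\e\bigr)\le\exp\Bigl(n\bigl[G(\mu\pm t)-G(\mu)\mp tG'(\mu)-t\e\bigr]+o(n)\Bigr).
\]
The bracket is negative for small $t$, so $\Pt\mu(B_n)\to1$. For large $n$ we have $B_n\subseteq\{H_n\ge a_n\}$, and hence
\[
T_n(a_n)\ge\Ps(B_n)\ge e^{M_n(\mu)-n\mu(G'(\mu)+\e)}\,\Pt\mu(B_n)=e^{-n(I(\mu)+\mu\e)+o(n)}.
\]
Let $\e\downarrow0$ and then $\mu\downarrow\lambda$.
\end{proof}

The next lemma says that conditioning on the tail event produces the same spin frequencies as tilting.

\begin{lem}\label{lem:gibbs}
If $(a_n)$ is admissible, $s\in\Omega$ and $J_n\subseteq\{1,\dots,n\}$, then
\begin{equation}
\sum_{i\in J_n}\Ps(\sigma_i=s\mid H_n\ge a_n)=\sum_{i\in J_n}p_{\lambda h_i}(s)+o(n).
\end{equation}
\end{lem}

\begin{proof}
Let $Z_n:=\sum_{i\in J_n}(\ind{\sigma_i=s}-p_{\lambda h_i}(s))$. Under $\Pt\lambda$, this is a sum of at most $n$ independent centered Bernoulli variables. For such a sum, Hoeffding's inequality \cite{Hoe63} states that $\Pt\lambda(|Z_n|\ge n\e)\le2e^{-2n\e^2}$ for every $\e>0$. By \eqref{eq:chernoff} and Lemma \ref{lem:cramer},
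\[
\Ps\bigl(|Z_n|\ge n\e\bigm|H_n\ge a_n\bigr)\le e^{o(n)}\,\Pt\lambda(|Z_n|\ge n\e)\to0.
\]
Since $|Z_n|\le n$, the conditional expectation of $Z_n$ is $o(n)$, which is the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ratio}}
Shifting an admissible sequence by a constant keeps it admissible. Let $S$ be the set of $x\in\R$ such that
\begin{equation}\label{eq:S}
\limsup_{n\to\infty}\frac{T_n(a_n-y)}{T_n(a_n)}\le e^{\lambda x}\qquad\text{for all }y<x\text{ and all admissible }(a_n).
\end{equation}

\emph{Step 1: $S$ contains $\Delta$.} Let $x=b(s-s')$ with $b\in\supp h_1$ and $s\ne s'$. Fix $y<x$, an admissible $(a_n)$ and $0<\e<x-y$, and put
\[
J_n:=\{i\le n:\ |h_i(s-s')-x|<\e\}.
\]
For $i\in J_n$, changing $\sigma_i$ from $s'$ to $s$ adds $h_i(s-s')>y$ to the energy. The other spins are independent of $\sigma_i$, so
\[
\Ps(H_n\ge a_n-y\mid\sigma_i=s')\le\Ps(H_n\ge a_n\mid\sigma_i=s).
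\]
By Bayes' rule, for large $n$ this reads
\[
T_n(a_n-y)\,\frac{\Ps(\sigma_i=s'\mid H_n\ge a_n-y)}{p(s')}\le T_n(a_n)\,\frac{\Ps(\sigma_i=s\mid H_n\ge a_n)}{p(s)}.
\]
Summing over $i\in J_n$ and applying Lemma \ref{lem:gibbs} on each side, we obtain
\begin{equation}\label{eq:key}
T_n(a_n-y)\bigl(W_n(s')+o(n)\bigr)\le T_n(a_n)\bigl(W_n(s)+o(n)\bigr),
\end{equation}
where $W_n(r):=\sum_{i\in J_n}e^{\lambda h_i(r-m)-g(\lambda h_i)}$. Comparing term by term gives $W_n(s)\le e^{\lambda(x+\e)}W_n(s')$. The set $J_n$ consists of the sites whose field lies in a fixed bounded open interval around $b$. The terms of $W_n(s')$ are therefore bounded away from zero, and (T2) gives $\liminf_nW_n(s')/n>0$. So \eqref{eq:key} bounds the upper limit in \eqref{eq:S} by $e^{\lambda(x+\e)}$. Letting $\e\downarrow0$ shows that $x\in S$.

\smallskip
\emph{Step 2: $S$ is dense.} Let $x_1,x_2\in S$ and $y<x_1+x_2$. Write $y=y_1+y_2$ with $y_1<x_1$ and $y_2<x_2$. The factorization
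\[
\frac{T_n(a_n-y)}{T_n(a_n)}=\frac{T_n(a_n-y_1-y_2)}{T_n(a_n-y_1)}\cdot\frac{T_n(a_n-y_1)}{T_n(a_n)}
\]
shows that $x_1+x_2\in S$. Since $\Delta=-\Delta$, the set $S$ contains the additive group generated by $\Delta$. A subgroup of $\R$ is either dense or contained in some $d\Z$, and Assumption \ref{assu} excludes the second case.

\smallskip
\emph{Step 3: conclusion.} Given $y\in\R$, let $x\downarrow y$ through $S\cap(y,\infty)$ in \eqref{eq:S}. This gives
\[
\limsup_{n\to\infty}T_n(a_n-y)/T_n(a_n)\le e^{\lambda y}
\]
for every $y$ and every admissible $(a_n)$. Applied to the shift $-y$ and the sequence $(a_n-y)$, the same bound gives $\limsup_nT_n(a_n)/T_n(a_n-y)\le e^{-\lambda y}$. The two bounds prove the proposition.\qed

\section{Proof of Theorem \ref{thm:kernel}}\label{sec:kernel}

By Lemma \ref{lem:G}, the system \eqref{eq:pair} is equivalent to $I(\tl)=c$ and $\tilde a=G'(\tl)$, and it has exactly one solution in $(0,\varsigma)\times(0,\infty)$. Define
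\begin{equation}\label{eq:An}
q_n:=\min\bigl\{1,\ e^{-C_n}/\tl\bigr\},\qquad A_n:=\max\{a\in\R:\ T_n(a)\ge q_n\}.
\end{equation}
The maximum exists because $T_n$ is a left-continuous function that decreases from $1$ to $0$ in finitely many steps. It is measurable in $h$ because $\{A_n\ge a\}=\{T_n(a)\ge q_n\}$.

Fix a typical $h$ with $C_n/n\to c$; almost every $h$ qualifies. For large $n$ we have $q_n=e^{-C_n}/\tl=e^{-nc+o(n)}$. If $0<\lambda_-<\tl<\lambda_+$, then $I(\lambda_-)<c<I(\lambda_+)$, and Lemma \ref{lem:cramer} gives
\[
T_n\bigl(nG'(\lambda_+)\bigr)<q_n<T_n\bigl(nG'(\lambda_-)\bigr)
\]
for large $n$. Thus $G'(\lambda_-)\le A_n/n<G'(\lambda_+)$ for large $n$. Letting $\lambda_\pm\to\tl$ yields $A_n/n\to G'(\tl)$, so Proposition \ref{prop:ratio} applies to $a_n=A_n$.

For every $\e>0$, definition \eqref{eq:An} gives $T_n(A_n+\e)<q_n\le T_n(A_n)$. Hence
\[
1\le\frac{T_n(A_n)}{q_n}\le\frac{T_n(A_n)}{T_n(A_n+\e)}\longrightarrow e^{\tl\e},
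\]
and so $T_n(A_n)/q_n\to1$. Using the proposition once more, we get for every $x\in\R$
\begin{equation}\label{eq:tails}
\Kn([x,\infty))=e^{C_n}q_n\cdot\frac{T_n(A_n)}{q_n}\cdot\frac{T_n(A_n+x)}{T_n(A_n)}\longrightarrow\frac{e^{-\tl x}}{\tl}=\D_{\tl}([x,\infty)).
\end{equation}
Taking differences gives convergence on every interval $[x,x')$. A continuous function with compact support is a uniform limit of step functions built from such intervals inside one bounded interval. Therefore $\Kn\to\D_{\tl}$ vaguely.\qed

\section{Proof of Corollary \ref{cor:PD}}\label{sec:PD}

We follow the usual truncation argument, as in \cite{CF26b}. It requires a bound on the contribution of low energies, which is taken there from sharp large deviations. Proposition \ref{prop:ratio} supplies this bound as well. Fix a typical $h$, and take $C_n=nc_\rho$ and $A_n$ as in \eqref{eq:An}.

\begin{lem}\label{lem:left}
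If $\beta>\tl$, then $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\int_{(-\infty,-L)}e^{\beta x}\,\Kn(dx)=0$.
\end{lem}

\begin{proof}
Choose $\mu\in(\tl,\beta)$ and put $F_n(k):=\Kn([-k,\infty))$ for integers $k\ge0$. By \eqref{eq:chernoff},
\[
F_n(k)\le e^{r_n+\tl k},\qquad r_n:=|nc_\rho+M_n(\tl)-\tl A_n|=o(n).
\]
Hence $F_n(k)\le e^{\mu k}$ for $k\ge k_n:=r_n/(\mu-\tl)$. To treat smaller $k$, let $j_n$ maximize $F_n(j+1)/F_n(j)$ over the integers $0\le j\le k_n$. Since $k_n=o(n)$, Proposition \ref{prop:ratio} applies to $a_n=A_n-j_n$ and $y=1$. It shows that all these ratios are at most $e^\mu$ for large $n$. As $F_n(0)\to1/\tl$, for large $n$ we have $F_n(k)\le(1+1/\tl)e^{\mu k}$ for all $k\geq0$. For integer $L\geq0$, the integral is then at most
\[
\sum_{k\ge L}e^{-\beta k}F_n(k+1)\le(1+1/\tl)\,e^\mu\sum_{k\ge L}e^{-(\beta-\mu)k},
\]
which tends to $0$ as $L\to\infty$.
\end{proof}

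\begin{proof}[Proof of Corollary \ref{cor:PD}]
Let $v_n\in\ell^1$ list the numbers $e^{\beta x}$ in nonincreasing order, followed by zeros, where $x$ runs over the points of $\Hn$ with multiplicity. Let $v_n^L$ be the list obtained from the points in $[-L,L]$ only. Define $v$ and $v^L$ in the same way from a PPP with intensity $\D_{\tl}$.

Almost surely this PPP has no point at $\pm L$, so the conditional convergence in Theorem \ref{thm:main} gives $v_n^L\to v^L$ in distribution in $\ell^1$. Given $h$, the mean measure of $\Hn$ is $\Kn$. By Markov's inequality, the conditional probability that $\|v_n-v_n^L\|_1>\e$ is at most
\[
\Kn((L,\infty))+\frac1\e\int_{(-\infty,-L)}e^{\beta x}\,\Kn(dx).
\]
By \eqref{eq:tails} and Lemma \ref{lem:left}, this vanishes as $n\to\infty$ and then $L\to\infty$. The same estimate with $\D_{\tl}$ in place of $\Kn$ shows that $v\in\ell^1$ almost surely and that $v^L\to v$ in probability. Hence $v_n\to v$ in distribution in $\ell^1$.

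Since $v\ne0$ almost surely, the normalized sequences $w^{(n)}$ converge in distribution to $v/\|v\|_1$. The entries of $v$ form a PPP on $(0,\infty)$ with intensity $\beta^{-1}u^{-1-\alpha}du$, where $\alpha=\tl/\beta\in(0,1)$. The ranked points of such a process, divided by their sum, have law $\mathrm{PD}(\alpha,0)$ \cite{PY97}. This limit does not depend on $h$, so the convergence also holds after averaging over $h$.
\end{proof}

\end{document}
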